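# Distributed Compressive Sensing: Short Proofs of Recovery Conditions for Diverse Signal Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed compressive sensing, jointly sparse signals are observed through different sensing matrices and decoded together. Hsieh, Liang, Lu and Pei stated three theorems on when variants of simultaneous orthogonal matching pursuit (SOMP) recover such an ensemble.

We analyze all three variants with one Pythagorean identity and one test vector. Their third theorem follows exactly as printed. Their first two theorems are false as printed. We give counterexamples, and we prove both under the conditions to which their own calculations lead. In all three cases we obtain recovery under weaker hypotheses.

## 1. Introduction

### 1.1 Background & Related Works

Distributed compressive sensing [1] concerns signals $x^1,\dots,x^L\in\mathbb R^N$ whose joint support $\Omega=\bigcup_i \operatorname{supp}(x^i)$ has size $K$, where $1\le K<N$. Each signal has its own sensing matrix $\Phi^i\in\mathbb R^{M\times N}$, and the decoder receives
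$$y^i=\Phi^i x^i,\qquad i=1,\dots,L. \tag{1}$$

For $L=1$, Davenport and Wakin [2] analyzed orthogonal matching pursuit through the restricted isometry constant (RIC) $\delta_{K+1}$. Mo [3] found the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$, and Wen et al. [4] extended it to noisy data. For $L>1$, Determe et al. [5] treated SOMP with a common matrix, while Heckel and Bölcskei [6] treated different matrices and random signals. Hsieh et al. [7] gave deterministic conditions for model (1) in terms of RICs and of how much the signals differ. We know of no proof of their results other than their own.

### 1.2 Motivation

The argument in [7] uses a singular value lemma for projected matrices, two further RIC lemmas, and an imported bound on a projection term. Then, for each of three algorithms, it bounds the correct scores from below and the wrong scores from above. One step, Eq. (11) of [7], also treats the jointly chosen index as if it maximized the correlation at every sensor, which need not be so. We look for a single estimate that compares correct and wrong scores directly and can be summed over sensors.

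### 1.3 Contributions

We reduce the analysis to two lemmas of a few lines each. No projection matrix is formed, and no result on compressive sensing is assumed.

Several ingredients have precedents:

- Comparing the correlations with the unrecovered part of the signal is the idea of [2, Lemma 3.3].
- The orthogonal splitting in Lemma 1 is the one in Foucart's analysis of hard thresholding pursuit [8]. The resulting correlation bound can also be deduced from the known isometry property of projected matrices [4, Lemma 4].
- The test vector in Lemma 2 adapts the expression that Mo [3] estimates by a polarization identity.
- Centering the signals at their mean comes from [7].

We add two observations. The orthogonal splitting alone controls all the relevant correlations. A test vector built from the entrywise maximum of the signal magnitudes serves all sensors at once.

## 2. Preliminaries

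We write $\|\cdot\|$ for the Euclidean norm, $u[k]$ for an entry of $u$, and $e_k$ for a standard basis vector. Absolute values and inequalities of vectors are entrywise. The vector $u_V$ agrees with $u$ on $V$ and is zero elsewhere.

The RIC $\delta_{K+1}(\Phi)$ is the least $\delta\ge0$ such that the Gram matrix of any $K+1$ columns of $\Phi$ has its eigenvalues in $[1-\delta,1+\delta]$. Equivalently, it is the least $\delta$ with
$$\|(\Phi^T\Phi z-z)_W\|\le\delta\|z\|\quad\text{whenever }\operatorname{supp}(z)\subseteq W,\ |W|\le K+1. \tag{2}$$

Let $A=L^{-1/2}[\Phi^1;\dots;\Phi^L]$, $\delta_A=\delta_{K+1}(A)$ and $\delta_i=\delta_{K+1}(\Phi^i)$. Let $\bar\delta$ and $\delta_{\max}$ be the mean and the maximum of the $\delta_i$. The matrices $E_i=(\Phi^i)^T\Phi^i-I$ have mean $A^TA-I$, so $\delta_A\le\delta_{\max}$.

With $x^*=\frac1L\sum_i x^i$, and with $U$ ranging over the nonempty subsets of $\Omega$, put
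$$\epsilon_1=\min_U\frac{\min_i\|x^i_U\|}{\max_i\|x^i_U\|},\qquad
\epsilon_2=\max_U\frac{\sum_i\|x^i_U-x^*_U\|}{L\|x^*_U\|},\qquad
\epsilon_3=\max_U\frac{\sum_i\|x^i-x^*\|}{L\|x^*_U\|}.$$
Statements involving $\epsilon_2$ or $\epsilon_3$ presuppose that these are finite, that is, $x^*[k]\ne0$ for all $k\in\Omega$.

These are the parameters of [7], except that [7] prints $\max_U$ in $\epsilon_1$. The argument there needs a lower bound on the ratio at every iteration, which is what $\min_U$ provides.

## 3. Main Results

The algorithms of [7] start from $S=\emptyset$ and $\hat x^i=0$, and repeat the following steps $K$ times.

1. **Correlation.** Compute $v^i=(\Phi^i)^T(y^i-\Phi^i\hat x^i)$.
2. **Support detection.** Add to $S$ any index maximizing $u$, where
   - (a) $u=\sum_i|v^i|$, or
   - (b) $u=|\sum_i v^i|$.
3. **Signal estimation.** Among vectors supported on $S$, choose
   - (c) each $\hat x^i$ to minimize $\|y^i-\Phi^i\hat x^i\|$, or
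   - (d) one common $\hat x^i=\hat x$ to minimize $\sum_i\|y^i-\Phi^i\hat x\|^2$.

The output is the estimate (c) for the final $S$. The three theorems below are proved in the Appendix.

**Theorem 1.** If $\delta_{\max}<1$ and
$$\bar\delta<\frac{\epsilon_1}{\sqrt{K+\epsilon_1}}, \tag{3}$$
then SOMP-(a+c) recovers every $x^i$.

**Theorem 2.** If $\delta_{\max}<1$ and
$$\sqrt{K+1}\left(\delta_A+\epsilon_2\delta_{\max}+\frac{(1+\epsilon_2)\,\delta_{\max}^2}{\sqrt{1-\delta_{\max}^2}}\right)<1, \tag{4}$$
then SOMP-(b+c) recovers every $x^i$.

**Theorem 3.** If $\delta_A<1$ and
$$\sqrt{K+1}\,\delta_A+\sqrt2\,\epsilon_3\delta_{\max}<\sqrt{1-\delta_A^2}, \tag{5}$$
then SOMP-(b+d) ends with $S=\Omega$. If also $\delta_{\max}<1$, it recovers every $x^i$.

For comparison, the conditions in Theorems 1–3 of [7] are, after rearrangement,
$$\sum_i\left(\epsilon_1(1-\delta_i)-\frac{\sqrt K\,\delta_i}{1-\delta_i}\right)>0, \tag{H1}$$
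$$(\sqrt K+1)(\delta_A+L\epsilon_2\delta_{\max})+\delta_{\max}<1, \tag{H2}$$
$$\sqrt K(1+L^2\epsilon_3)\delta_A+(1+L\epsilon_3)\delta_{\max}<1. \tag{H3}$$

Section 4 shows that (H1) is insufficient if $\epsilon_1$ is defined with $\max_U$, and that (H2) is insufficient. The latter is lost in the last line of its proof. Comparing the bounds (13) and (14) of [7], both read with the prefactor $L\|x_U^*\|$, actually gives
$$(\sqrt K+1)(\delta_A+L\epsilon_2\delta_{\max})+(\sqrt K+1+\sqrt K L\epsilon_2)\frac{\delta_{\max}^2}{1-\delta_{\max}}<1. \tag{H2$'$}$$
With these two corrections, the three theorems of [7] are special cases of ours.

**Corollary 1.**

(i) SOMP-(a+c) recovers every $x^i$ if $\delta_{\max}<1$ and (H1) holds.

(ii) SOMP-(b+c) does so if $\delta_{\max}<1$ and (H2′) holds. The printed condition (H2) suffices when $\delta_{\max}\le1/\sqrt{K+2}$.

(iii) SOMP-(b+d) finds $\Omega$ and recovers every $x^i$ if (H3) holds.

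*Proof.* We have $L\epsilon_2\ge2\epsilon_2$ and $L\epsilon_3\ge2\epsilon_3$, because both parameters vanish when $L=1$.

(i) Condition (H1) gives $\epsilon_1(1-\bar\delta)>\sqrt K\,\bar\delta$. Thus $\bar\delta<\epsilon_1/(\sqrt K+\epsilon_1)\le\epsilon_1/\sqrt{K+\epsilon_1}$.

(ii) Condition (H2′) implies (4) term by term. If $\delta_{\max}\le1/\sqrt{K+2}$, the left side of (4) is at most $\sqrt{K+1}(\delta_A+\epsilon_2\delta_{\max})+(1+\epsilon_2)\delta_{\max}$, which is at most the left side of (H2).

(iii) Condition (H3) gives $\delta_{\max}<1$ and $(\sqrt K+1)\delta_A+2\epsilon_3\delta_{\max}<1$, so $\delta_A<\frac12$. Since $\sqrt{K+1}\le\sqrt K+\frac12$, the left side of (5) is less than $1-\delta_A/2\le1-\delta_A^2\le\sqrt{1-\delta_A^2}$. ∎

When $\epsilon_1=1$, condition (3) reads $\bar\delta<1/\sqrt{K+1}$. This is sharp, as $L$ copies of the example in [3, Theorem III.2] show. Also, (H3) cannot hold for $M\le K$, since then $\delta_{\max}\ge1$. The support statement of Theorem 3 has no such restriction.

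## 4. Counterexamples

Both examples have $K=5$ and $M=N=6$. Put
$$p=e_2+e_3+e_4+e_5,\qquad h=p+2e_6,\qquad E=\tfrac13(e_1h^T+he_1^T),\qquad x=2e_1+p.$$
The nonzero eigenvalues of $E$ are $\pm\sqrt8/3$. Hence the matrices $\Phi^\pm=(I\pm E)^{1/2}$ have unit columns and RIC $\sqrt8/3<0.95$.

Suppose $x$ is sensed by $\Phi^\pm$. The initial correlation is $x\pm\frac13(4e_1+2h)$. For $S=\{1\}$, step (c) gives $x-\hat x=p\mp\frac43e_1$, so for either sign the next correlation is
$$(I\pm E)\left(p\mp\tfrac43e_1\right)=\tfrac59p-\tfrac89e_6. \tag{6}$$

**I. Theorem 1 of [7] as printed.** Take $L=50$, $\Phi^1=\Phi^+$ and $x^1=x$. For $i\ge2$, take $\Phi^i=I$ and $x^i=2e_1+p/441$. With $\max_U$, the set $U=\{1\}$ gives $\epsilon_1=1$, and the sum in (H1) exceeds $49-19\sqrt5>0$. SOMP-(a+c) first picks index 1. By (6), the next score vector is $\frac69p+\frac89e_6$, so it picks $6\notin\Omega$.

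**II. Theorem 2 of [7] as printed.** Take $L=2$, $\Phi^1=\Phi^+$, $\Phi^2=\Phi^-$ and $x^1=x^2=x$. Then $\delta_A=\epsilon_2=0$, so (H2) holds. The first score vector of SOMP-(b+c) is $2x$, so it picks index 1. By (6), it then picks $6\notin\Omega$.

In both cases the final $S$ misses an element of $\Omega$, and recovery fails.

## 5. Appendix

Suppose the algorithm has reached a set $S\subsetneq\Omega$, and let $U=\Omega\setminus S$. Fix any index $l\notin U$ and let $W=\Omega\cup\{l\}$. **It suffices to show that $l$ does not maximize $u$.** Each iteration then adds a new element of $\Omega$, so $S=\Omega$ after $K$ iterations. If $\delta_{\max}<1$, each $\Phi^i$ is injective on vectors supported on $\Omega$, so the output is exact.

**Lemma 1.** If $z$ is supported on $\Omega$ and $v_S=0$, then
$$\|v_W-z_U\|^2+\|z_S\|^2=\|v_W-z\|^2. \tag{7}$$
In particular, under rule (c), the error $z^i=x^i-\hat x^i$ satisfies
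$$\|v^i_W-x^i_U\|^2+(1-\delta_i^2)\|z^i_S\|^2\le\delta_i^2\|x^i_U\|^2. \tag{8}$$

*Proof.* The vector $v_W-z_U$ vanishes on $S$, so (7) is Pythagoras' theorem. Under rule (c), we have $v^i=(\Phi^i)^T\Phi^iz^i$ and $z^i_U=x^i_U$, and the normal equations say that $v^i_S=0$. By (2), the right side of (7) is then at most $\delta_i^2(\|x^i_U\|^2+\|z^i_S\|^2)$. ∎

For a unit vector $a\ge0$ supported on $U$, define the linear functional
$$F(u)=\sum_{k\in U}a[k]\,(u[k]-u[l]).$$
If $F(u)>0$, then $l$ does not maximize $u$.

**Lemma 2.** For all $v,x\in\mathbb R^N$,
$$F(|v|)\ge\langle a,|x_U|\rangle-\sqrt{|U|+1}\,\|v_W-x_U\|. \tag{9}$$
In particular, $l$ does not maximize $|v|$ if
$$\sqrt{|U|+1}\,\|v_W-x_U\|<\|x_U\|. \tag{10}$$

*Proof.* The functional $F$ is the inner product with the test vector $w=a-\|a\|_1e_l$. This vector is supported on $W$, and $\|w\|^2=1+\|a\|_1^2\le1+|U|$. Thus
$$F(|v|)=\langle a,|x_U|\rangle+\langle w,|v_W|-|x_U|\rangle,$$
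and Cauchy–Schwarz gives (9). For the last claim, take $a=|x_U|/\|x_U\|$. ∎

**Proof of Theorem 1.** Let $a=\max_i|x^i_U|$, taken entrywise. After scaling all signals by a common factor, we may assume $\|a\|=1$. The singletons in the definition of $\epsilon_1$ give $\epsilon_1a\le|x^i_U|\le a$. Hence $s_i=\langle a,|x^i_U|\rangle$ satisfies
$$\epsilon_1\le s_i\le1,\qquad\|x^i_U\|^2\le s_i.$$
By (8), $\|v^i_W-x^i_U\|\le\delta_i\sqrt{s_i}$. So (9) gives
$$F(|v^i|)\ge s_i-\delta_i\sqrt{(K+1)s_i}\ge s_i-\delta_i\sqrt{K+s_i}\ge\epsilon_1-\delta_i\sqrt{K+\epsilon_1},$$
where the last step holds because $s-\delta_i\sqrt{K+s}$ increases for $s\ge0$. Summing over $i$ and using (3) gives $F(u)>0$. ∎

In the remaining two proofs, let $v=\frac1L\sum_iv^i$. Rule (b) maximizes $|v|$, so we need only check (10) with $x=x^*$.

**Proof of Theorem 2.** Restrict the identity $v^i-z^i=E_iz^i$ to $W\setminus S$ and average over $i$:
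$$v_W-x^*_U=\frac1L\sum_i\Big(E_ix^*_U+E_i(x^i_U-x^*_U)+E_iz^i_S\Big)_{W\setminus S}.$$
By (8), $\|z^i_S\|\le\delta_{\max}\|x^i_U\|/\sqrt{1-\delta_{\max}^2}$, and the mean of the $\|x^i_U\|$ is at most $(1+\epsilon_2)\|x^*_U\|$. Apply (2) to $A$ for the average of the first terms, and to $\Phi^i$ for the other terms. This gives
$$\|v_W-x^*_U\|\le\left(\delta_A+\epsilon_2\delta_{\max}+\frac{(1+\epsilon_2)\,\delta_{\max}^2}{\sqrt{1-\delta_{\max}^2}}\right)\|x^*_U\|.$$
So (4) implies (10). ∎

**Proof of Theorem 3.** Let $z=x^*-\hat x$, so that $z_U=x^*_U$. The normal equations for rule (d) say that $v_S=0$. Since the vectors $x^i-x^*$ sum to zero,
$$v=A^TAz+g,\qquad g=\frac1L\sum_iE_i(x^i-x^*).$$
By (2) and the singletons in the definition of $\epsilon_3$,
$$\|g_W\|\le\epsilon_3\delta_{\max}\min_{k\in U}|x^*[k]|\le\epsilon_3\delta_{\max}\frac{\|x^*_U\|}{\sqrt{|U|}}.$$
Using (7) with Cauchy–Schwarz in $\mathbb R^2$, and then (2), we get
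$$\sqrt{1-\delta_A^2}\,\|v_W-x^*_U\|+\delta_A\|z_S\|\le\|v_W-z\|\le\delta_A\|x^*_U\|+\delta_A\|z_S\|+\|g_W\|.$$
Cancel $\delta_A\|z_S\|$. Since $|U|+1\le\min(K+1,\,2|U|)$,
$$\sqrt{|U|+1}\,\|v_W-x^*_U\|\le\frac{\sqrt{K+1}\,\delta_A+\sqrt2\,\epsilon_3\delta_{\max}}{\sqrt{1-\delta_A^2}}\,\|x^*_U\|.$$
So (5) implies (10). ∎
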